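# Mean-field Langevin dynamics for trajectory inference: Long-time convergence and the critical number of particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trajectory inference seeks the law of a stochastic process from unpaired samples of its marginals. The algorithm of Chizat, Zhang, Heitz and Schiebinger computes the minimum-entropy estimator for this problem by noisy gradient descent on $m+1$ clouds of $N$ particles, with consecutive clouds coupled by entropic optimal transport. Its convergence theory concerns the mean-field limit, and the long-time analysis of the discretized algorithm was left open.

We solve this problem on the $d$-dimensional torus. Without annealing, the algorithm reaches relative entropy $\varepsilon$ on path space with $\widetilde O(m^{4+d/2}/\varepsilon)$ particles per cloud and $\widetilde O(m^7/\varepsilon)$ iterations, and it keeps this accuracy at all later times. We also find the exact order of the critical number of particles. The equilibrium of the particle system is consistent when $N\gg m^{1+d/2}$. When $N\ll m^{1+d/2}$ it is inconsistent, because the clouds collapse onto a bounded number of small droplets. The proofs use permanent inequalities to lift the clouds to a system of paths.

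*2020 AMS Mathematics subject classification:* 60K35, 65C35, 49Q22, 15A15, 68T05.

## 1 Introduction

In single-cell biology, measuring a cell destroys it. One therefore observes a population at several times without observing any individual twice, and trajectory inference is the task of recovering the dynamics from these snapshots. Lavenant et al. [13] proposed to minimize the relative entropy with respect to Brownian motion, plus a penalty for the misfit of each marginal. Their estimator is a Schrödinger bridge with many penalized marginals. They proved its consistency for gradient diffusions as the observation times become dense.

Chizat et al. [7] gave a grid-free algorithm for such estimators. It represents each marginal by $N$ particles, couples consecutive clouds by Sinkhorn's algorithm, and moves the particles by noisy gradient descent. They proved that the mean-field limit converges under annealing. Their estimate of the error due to finite $N$ and a positive step size grows exponentially with the running time. In [7, §3.4] they leave open a direct convergence analysis of the fully discretized dynamics.

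There are two obstacles. First, the interaction energy is not jointly convex in the marginals [7, Proposition 3.2], so the uniform-in-time theory for convex energies does not apply. Second, with $m+1$ snapshots the transport problems have regularization of order $1/m$, and general stability estimates for Schrödinger potentials [3] then deteriorate exponentially. Since statistical consistency requires $m\to\infty$, the dependence on $m$ is an essential part of the question.

### 1.1 Outline of the Main Results and Contributions

We measure accuracy by the excess free energy per particle, $\mathcal E$. It bounds the relative entropy between a trajectory generated by the algorithm and the exact estimator, and it controls the error of a single run (Proposition 4.3). After $k$ iterations with step size $\eta$, we show that (Theorem 6.3)
$$
\mathcal E\le C\Big(m^2e^{-c\eta k/m}+\eta m^6+\frac{m^{4+d/2}(\log N)^{1+d/2}}N\Big).
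$$
The constants do not depend on $m,N,k$ or $\eta$. For the mean-field equation we obtain an explicit relaxation time that is linear in $m$ (Proposition 3.2).

We then determine how many particles the method needs. At equilibrium, $\mathcal E\le C(m^{1+d/2}+m\log N)/N$ (Theorem 5.3). Conversely, most particles of a typical cloud lie in a bounded number of balls of radius
$$
\varrho=\big(N/m^{1+d/2}\big)^{1/(d+2)}
$$
(Theorem 7.1). Hence the Wasserstein error is bounded away from zero when $N\le c\,m^{1+d/2}$. Adding snapshots without adding particles eventually makes the algorithm fail, whatever the data.

The main idea is to compare the clouds with $N$ labelled Brownian paths. For paths, the only interaction is the convex data-fitting term. Forgetting the labels produces a product of permanents, whereas the algorithm uses their Sinkhorn approximations. The gap between the two acts as an attractive interaction between particles. Upper bounds on this gap give convergence, and lower bounds give collapse.

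### 1.2 Closely Related Literature

The mean-field rate in [7] is $O(\log\log s/\log s)$ at time $s$. Chizat, Colombo and Fernández-Real [6] later obtained much faster rates for gradient flows of linearly convex functionals. Their rates are exponential in compact settings under strong convexity relative to the entropy, and they apply their theory to this estimator. These results concern the limiting PDE. Yao et al. [21] analyze a different algorithm, with rate $O(\log k/\sqrt k)$, and Yao, Kim and Schiebinger [20] study the stability of bridges with many prescribed marginals. We know of no earlier uniform-in-time particle bound for the algorithm of [7] that is polynomial in $m$, nor of an earlier collapse result.

For convex energies, we use the proximal Gibbs argument of [5, 15] and the leave-one-out argument of Chen, Ren and Wang [4]; see also [18]. Our treatment of the time step follows Vempala and Wibisono [19].

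The relation between matrix scaling and permanents is classical [14], and Harchaoui, Liu and Pal [12] developed it for discrete Schrödinger bridges. The low-rank estimate in Lemma 6.1 is a version of a result of Anari et al. [1]. The second-moment computation in Lemma 5.1 is familiar from tests of dependence between unlabelled samples [16]; see also [11]. We include proofs of both.

Section 2 describes the algorithm. Section 3 proves the inequalities on path space, and Section 4 relates clouds to paths. Sections 5 and 6 bound the error at equilibrium and after finitely many iterations. Section 7 proves collapse.

## 2 Preliminary

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. We write $H(\mu|\nu)$ for relative entropy, $H(\mu)$ for entropy relative to Lebesgue measure, and $I(\mu|\nu)=\int|\nabla\log(d\mu/d\nu)|^2d\mu$. The 1-Wasserstein distance is $W_1$, and $\|\cdot\|_F$ is the Frobenius norm. We often use the entropy inequality
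$$
\int f\,d\mu\le H(\mu|\nu)+\log\int e^f\,d\nu. \tag{2.1}
$$

Fix a diffusivity $\tau>0$ and observation times $i/m$, $0\le i\le m$. Let $p_s$ be the density of $\mathcal N(0,sI_d)$ modulo $\mathbb Z^d$, and put $h=\tau/m$ and $p=p_h$. A *path* is a point $y=(y_0,\dots,y_m)\in\mathbb T^{m+1}$. The reference law $\mathbf W$ has density $\prod_{i=1}^mp(y_{i-1}-y_i)$. For a law $R$ on paths with marginals $R_i$, the penalty is
$$
G(R)=\frac1m\sum_{i=0}^mG_i(R_i).
$$

**Assumption 2.1.** Each $G_i$ is convex along mixtures and has first and second variations $V_i[\mu](x)$ and $V_i^{(2)}[\mu](x,x')$. The functions
$$
G_i,\quad V_i,\quad\nabla V_i,\quad\nabla^2V_i,\quad V_i^{(2)},\quad\nabla_xV_i^{(2)},\quad\nabla_x\nabla_{x'}V_i^{(2)}
$$
are jointly continuous and bounded in norm by a constant $\beta$.

This assumption holds throughout. **Constants $C,c>0$ depend only on $(d,\tau,\beta)$** and may change between occurrences.

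**Example 2.2.** After division by $\tau$, the penalty of [7] on the torus is $G_i(\mu)=-a_i\int\log(g*\mu)\,d\nu_i$. Here $\nu_i$ is the observed snapshot, $g=p_{\sigma^2}$, and $0\le a_i\le1/(\lambda\tau)$ for a regularization parameter $\lambda$. Its variations are
$$
V_i[\mu](x)=-a_i\int\frac{g(x-z)}{g*\mu(z)}\nu_i(dz),\qquad
V_i^{(2)}[\mu](x,x')=a_i\int\frac{g(x-z)g(x'-z)}{(g*\mu(z))^2}\nu_i(dz).
$$
Since $g$ is smooth and positive, Assumption 2.1 holds with $\beta$ independent of $m$ and of the data. ∎

**The estimator.** By compactness and strict convexity, $H(R|\mathbf W)+G(R)$ has a unique minimizer $R^*$. Denote the minimum by $F^*$, and set
$$
V[R](y)=\frac1m\sum_iV_i[R_i](y_i),\qquad \Pi[R]\propto e^{-V[R]}\mathbf W.
$$
Both $|G|$ and $|V[R]|$ are at most $2\beta$. Varying $R^*$ along mixtures shows that it also minimizes $H(R|\mathbf W)+\int V[R^*]dR$. Therefore
$$
R^*=\Pi[R^*],\qquad e^{-4\beta}\le dR^*/d\mathbf W\le e^{4\beta}, \tag{2.2}
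$$
and $R^*$ is a Markov chain. The continuous-time estimator is obtained by inserting Brownian bridges, which does not change relative entropies.

**The algorithm.** For a positive $n\times n$ matrix $A$ and a doubly stochastic matrix $B$, define
$$
S(B,A)=\sum_{j,l}B_{jl}\log\frac{nB_{jl}}{A_{jl}},\qquad S(A)=\min_BS(B,A).
$$
The minimizer is the Sinkhorn scaling of $A$, the unique doubly stochastic matrix obtained by rescaling its rows and columns.

Let $N\ge2$. A *configuration* is $x=(x_i^j)$, with $0\le i\le m$ and $1\le j\le N$. Its $i$-th cloud has empirical measure $\hat\mu_i$. Let $A_i=(p(x_{i-1}^j-x_i^l))_{j,l}$, let $B_i$ be its Sinkhorn scaling, and put
$$
U(x)=NG(\hat\mu)+\sum_{i=1}^mS(A_i),
$$
where $G(\hat\mu)=m^{-1}\sum_iG_i(\hat\mu_i)$. Note that $S(A_i)=NT(\hat\mu_{i-1},\hat\mu_i)$ for the entropic transport cost
$$
T(\mu,\nu)=\min_{\gamma\text{ coupling }\mu,\nu}\Big\{-\int\log p(x-y)\,d\gamma+H(\gamma|\mu\otimes\nu)\Big\}.
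$$
With no annealing, and with the step size rescaled by $\tau$, the algorithm [7, (13)] is
$$
X_{k+1}=X_k-\eta\nabla U(X_k)+\sqrt{2\eta}\,\zeta_k, \tag{2.3}
$$
where the $\zeta_k$ are independent standard Gaussian vectors. The output at $x$ is the law $\hat R_x$ of the Markov chain that starts at a uniformly chosen particle of cloud $0$ and moves according to $B_1,\dots,B_m$.

The continuous-time version of (2.3) converges to the *equilibrium* $\pi=Z^{-1}e^{-U}dx$. For a law $\rho$ on configurations, define
$$
\mathcal E(\rho)=\frac1N\Big(H(\rho)+\int U\,d\rho\Big)-F^*=\mathcal E(\pi)+\frac1NH(\rho|\pi). \tag{2.4}
$$

**Problem 2.3.** Bound the error of $\hat R_{X_k}$ uniformly for large $k$, and determine how $N$ must grow with $m$.

**Permanents.** Write $\ell(A)=\log(\operatorname{per}A/n!)$. We use two known inequalities.

**Lemma 2.4.** For every positive $n\times n$ matrix $A$ and every doubly stochastic $B$,
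$$
\ell(A)+S(B,A)\ge0, \tag{2.5}
$$
$$
\ell(A)+S(B,A)\ge\tfrac12\|B\|_F^2-1-\tfrac12\log n. \tag{2.6}
$$

*Proof.* The left side is invariant under row and column scalings of $A$, so we may take $A$ doubly stochastic. Then $S(B,A)\ge n\log n$, and $\operatorname{per}A\ge n!/n^n$ by the theorem of Egorychev and Falikman [8, 9]. This gives (2.5).

Gurvits' form [10] of Schrijver's inequality [17] states that
$$
\log\operatorname{per}A\ge\sum_{j,l}B_{jl}\log\frac{A_{jl}}{B_{jl}}+\sum_{j,l}(1-B_{jl})\log(1-B_{jl}).
$$
Now use $(1-b)\log(1-b)\ge-b+b^2/2$ and $n!\le e\sqrt n\,(n/e)^n$. ∎

## 3 Entropy Inequalities on Path Space

**Lemma 3.1.** For every $R$, we have $H(\cdot|\Pi[R])\le\kappa I(\cdot|\Pi[R])$ with $\kappa=m(1+\tau)e^{4\beta}$.

*Proof.* The product of the uniform law on $\mathbb T$ and $m$ standard Gaussian laws satisfies the log-Sobolev inequality $H\le I/2$. The map
$$
(y_0,\zeta_1,\dots,\zeta_m)\mapsto\Big(y_0+\sqrt h\sum_{l\le i}\zeta_l\Big)_{0\le i\le m}
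$$
sends this product to $\mathbf W$. By Cauchy–Schwarz, its squared Lipschitz constant is at most $(m+1)(1+\tau)\le2m(1+\tau)$. The Holley–Stroock perturbation lemma [2, §5.1] contributes the factor $e^{4\beta}$. ∎

We first apply this to the mean-field limit, which is the Wasserstein gradient flow of
$$
F(\mu)=G(\mu)+\sum_{i=1}^mT(\mu_{i-1},\mu_i)+\sum_{i=0}^mH(\mu_i).
$$

**Proposition 3.2.** If $\mu_0,\dots,\mu_m$ have positive $C^1$ densities, then
$$
0\le F(\mu)-F^*\le\kappa\sum_{i=0}^m\int\Big|\nabla\frac{\delta F}{\delta\mu_i}\Big|^2d\mu_i.
$$

The sum is the rate at which the flow dissipates $F$. Thus $F-F^*$ decays at least as fast as $e^{-s/\kappa}$ along classical solutions.

*Proof.* The optimal coupling for $T(\mu_{i-1},\mu_i)$ has density $p(x-y)e^{\varphi_i(x)+\psi_i(y)}$ relative to $\mu_{i-1}\otimes\mu_i$. The potentials $\varphi_i,\psi_i$ are the first variations of $T$ [7, Proposition 3.2]. Let $R$ be the Markov chain with these couplings. Then
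$$
\frac{dR}{d\mathbf W}=e^{\sum_iu_i(y_i)},\qquad u_i=\log\mu_i+\varphi_{i+1}+\psi_i,
$$
with $\psi_0=\varphi_{m+1}=0$. Hence $F(\mu)=H(R|\mathbf W)+G(R)\ge F^*$. Since $\delta F/\delta\mu_i=u_i+V_i[\mu_i]/m$ up to a constant, the sum in the statement equals $I(R|\Pi[R])$. Convexity of $G$ gives
$$
F(\mu)-F^*\le H(R|\Pi[R])-H(R^*|\Pi[R]),
$$
and Lemma 3.1 concludes the proof. ∎

Next consider $N$ paths $y^1,\dots,y^N$, with empirical measure $\hat y$ and joint law $Q$. Define
$$
\mathcal H(Q)=H(Q|\mathbf W^{\otimes N})+N\mathbb E_QG(\hat y)-NF^*,\qquad
\Pi_N\propto e^{-NG(\hat y)}\mathbf W^{\otimes N}.
$$

**Lemma 3.3.**

(i) $H(Q|R^{*\otimes N})\le\mathcal H(Q)$.

(ii) $\mathcal H(R^{*\otimes N})\le8\beta$.

(iii) If $Q$ has a positive $C^1$ density, then $H(Q|\Pi_N)\le Cm\,I(Q|\Pi_N)+C$.

*Proof.* By (2.2),
$$
H(Q|R^{*\otimes N})=H(Q|\mathbf W^{\otimes N})-NH(R^*|\mathbf W)+N\mathbb E_Q\int V[R^*]\,d(\hat y-R^*).
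$$
Convexity of $G$ gives (i).

Let $V^j$ be $V[\cdot]$ evaluated at the empirical measure of the paths other than $y^j$. Assumption 2.1 gives
$$
|V^j-V[\hat y]|\le\frac{4\beta}N,\qquad|\nabla V^j-\nabla V[\hat y]|^2\le\frac{8\beta^2}{mN^2}. \tag{3.1}
$$
Using convexity at $\hat y$, we obtain
$$
N\big(G(\hat y)-G(R^*)\big)\le\sum_j\Big(V^j(y^j)-\int V^jdR^*\Big)+8\beta. \tag{3.2}
$$
Under $R^{*\otimes N}$ each summand has mean zero, which proves (ii).

Let $Q^j$ be the conditional law of $y^j$ given the other paths, and let $\Pi^j\propto e^{-V^j}\mathbf W$. Tensorization of entropy gives $H(Q|\mathbf W^{\otimes N})\le\sum_j\mathbb EH(Q^j|\mathbf W)$. With (3.2) and Lemma 3.1,
$$
\mathcal H(Q)\le\sum_j\mathbb E\big[H(Q^j|\Pi^j)-H(R^*|\Pi^j)\big]+8\beta
\le\kappa\sum_j\mathbb EI(Q^j|\Pi^j)+8\beta.
$$
The gradient of $NG(\hat y)$ in $y^j$ is $\nabla V[\hat y](y^j)$. By (3.1), the last sum is therefore at most $2I(Q|\Pi_N)+16\beta^2/(mN)$. Finally, $H(Q|\Pi_N)=\mathcal H(Q)-\mathcal H(\Pi_N)\le\mathcal H(Q)$ by (i). ∎

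## 4 From Particle Clouds to Paths

We construct two lifts. The first describes the equilibrium, and the second describes the output.

A configuration can be read as $N$ paths by joining particles with equal labels. Call a function of the configuration *symmetric* if it is invariant under separate relabellings of each cloud. Define
$$
\phi(A)=\ell(A)+S(A),\qquad\Phi(x)=\sum_{i=1}^m\phi(A_i).
$$
The function $\Phi$ is symmetric, and it is nonnegative by (2.5).

**Lemma 4.1.** The measure
$$
\tilde\pi=Z^{-1}e^{-NG-\Phi}\,\mathbf W^{\otimes N}\ \propto\ e^{-\Phi}\,\Pi_N
$$
is a probability measure. Every symmetric function has the same integral under $\tilde\pi$ and $\pi$.

*Proof.* The average of the density of $\mathbf W^{\otimes N}$ over all relabellings is $\prod_ie^{\ell(A_i)}$. Multiplying it by $e^{-NG-\Phi}$ gives $e^{-U}$. ∎

**Lemma 4.2.** Let $x\sim\rho$. One can join its particles at random into $N$ paths, using each particle once, so that the following hold.

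(i) Given $x$, the paths are exchangeable and each has law $\hat R_x$.

(ii) Their joint law $\rho^\sharp$ satisfies $H(\rho^\sharp|\mathbf W^{\otimes N})\le H(\rho)+\sum_i\mathbb E_\rho S(A_i)$.

*Proof.* Let $\nu_i$ be the law of maximal entropy on permutations subject to $\nu_i(\sigma(j)=l)=(B_i)_{jl}$. Since $B_i$ is positive, it lies in the relative interior of the convex hull of the permutation matrices. Consequently,
$$
\nu_i(\sigma)=\frac{\prod_jM_{j\sigma(j)}}{\operatorname{per}M}
$$
for some positive matrix $M$. Applying (2.5) to $M$ gives
$$
H(\nu_i|\mathrm{Unif})=\sum_{j,l}(B_i)_{jl}\log M_{jl}-\ell(M)\le\sum_{j,l}(B_i)_{jl}\log\big(N(B_i)_{jl}\big). \tag{4.1}
$$

Given $x$, draw independently a uniform permutation $\sigma_0$ and permutations $\sigma_i\sim\nu_i$. Set $y_i^j=x_i^{\sigma_i\circ\cdots\circ\sigma_0(j)}$. Independence of the permutations and uniformity of $\sigma_0$ give (i).

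The bijection $(x,\sigma)\mapsto(y,\sigma)$ preserves the product of Lebesgue measure and counting measure. The entropy of $(y,\sigma)$ relative to $\mathbf W^{\otimes N}\otimes\mathrm{Unif}$ is therefore
$$
H(\rho)+\sum_i\mathbb E\Big[H(\nu_i|\mathrm{Unif})-\sum_{j,l}(B_i)_{jl}\log(A_i)_{jl}\Big].
$$
Discarding $\sigma$ can only decrease it, so (4.1) gives (ii). ∎

**Proposition 4.3.** For every law $\rho$, every measurable function $f$ of a path with $|f|\le1$, and every $i$,
$$
H\big(\mathbb E_\rho\hat R_x\,\big|\,R^*\big)\le\mathcal E(\rho),
$$
$$
\mathbb E_\rho\Big|\int f\,d(\hat R_x-R^*)\Big|\le\sqrt{2\mathcal E(\rho)}+N^{-1/2},\qquad
\mathbb E_\rho W_1(\hat\mu_i,R_i^*)\le C\big(\sqrt{\mathcal E(\rho)}+N^{-1/(d+2)}\big).
$$

*Proof.* Lemmas 3.3(i) and 4.2(ii) give $H(\rho^\sharp|R^{*\otimes N})\le N\mathcal E(\rho)$. Each path has law $\mathbb E_\rho\hat R_x$, so superadditivity of entropy proves the first bound.

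Suppose that a function $\Psi$ changes by at most $a/N$ when one path is replaced. The bounded-differences inequality gives $\log\mathbb Ee^{t(\Psi-\mathbb E\Psi)}\le t^2a^2/(8N)$ under $R^{*\otimes N}$. Optimizing (2.1) over $t$ yields
$$
\mathbb E_{\rho^\sharp}\Psi\le\mathbb E_{R^{*\otimes N}}\Psi+a\sqrt{\mathcal E(\rho)/2}.
$$
For the second bound, take $\Psi=|\int f\,d(\hat y-R^*)|$ and use $\mathbb E[\hat y\,|\,x]=\hat R_x$. For the third, take $\Psi=W_1(\hat y_i,R_i^*)$. Under independent sampling, a grid of mesh $r$ bounds its mean by $C(r+(Nr^d)^{-1/2})$, and we choose $r\asymp N^{-1/(d+2)}$. ∎

## 5 Accuracy of the Equilibrium

The law $\pi$ minimizes $H(\rho)+\int U\,d\rho$, with minimum $-\log Z$. We bound this minimum by testing it on clouds generated by independent paths.

Call a coupling $\gamma=\xi\cdot(\mu\otimes\nu)$ *regular* if $\xi$ is bounded and positive almost everywhere. Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of the operator from $L^2(\mu)$ to $L^2(\nu)$ with kernel $\xi$. Define
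$$
J(\gamma)=-\sum_{k\ge1}\log(1-\lambda_k^2).
$$

**Lemma 5.1.** Let $(x_j,y_j)_{j\le N}$ be independent with regular law $\gamma$. Put $\Xi=(\xi(x_j,y_l))_{j,l}$ and $A=(p(x_j-y_l))_{j,l}$. Then $\mathbb E\ell(\Xi)\le J(\gamma)$ and
$$
\mathbb ES(A)\le N\int\log\frac{\xi(x,y)}{p(x-y)}\,d\gamma+16J(\gamma)+4+2\log N. \tag{5.1}
$$

*Proof.* Assume $J=J(\gamma)<\infty$. Let $\Xi_n$ be the matrix formed from the first $n$ pairs. Put $L_n=e^{\ell(\Xi_n)}$ and $a_n=\mathbb E\log L_n$.

*Step 1: a second moment.* Let $\mathbb E_0$ denote expectation under $\mu^{\otimes n}\otimes\nu^{\otimes n}$. Relative to this law, $L_n$ is the density of the sample after the $y_l$ are shuffled. Hence $0\le a_n\le\log\mathbb E_0L_n^2$. Expanding both permanents gives
$$
\mathbb E_0L_n^2=\frac1{n!}\sum_\sigma\ \prod_{\text{cycles }\omega\text{ of }\sigma}\ \sum_{k\ge0}\lambda_k^{2|\omega|}.
$$
By the cycle index formula, this is the coefficient of $z^n$ in $\prod_{k\ge0}(1-z\lambda_k^2)^{-1}$. Since $\lambda_0=1$, that coefficient is at most $e^J$.

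Thus $0\le a_n\le J$, which proves the first claim. By telescoping, there is an $n$ with $N/2<n\le N$ and
$$
n(a_{n-1}-a_n)\le2J. \tag{5.2}
$$

*Step 2: a coupling of $n$ pairs.* Let $P_{jl}$ be the probability that $\sigma(j)=l$ when a permutation of $\{1,\dots,n\}$ is drawn with weight $\prod_j\xi(x_j,y_{\sigma(j)})$. The matrix $P$ is doubly stochastic. Suppose an array $(f_{jl})$, depending on the sample, has its columns permuted whenever the $y_l$ are permuted. Averaging over these permutations gives
$$
\mathbb E\sum_jf_{jj}=\mathbb E_0\Big[L_n\sum_{j,l}P_{jl}f_{jl}\Big]=\mathbb E\sum_{j,l}P_{jl}f_{jl}. \tag{5.3}
$$
The logarithms used below are integrable because $\xi$ and $L_n$ are bounded densities.

Take $f_{jl}=\log(nP_{jl}/\xi(x_j,y_l))$. Then $f_{nn}=\log(L_{n-1}/L_n)$, so (5.2) gives $\mathbb ES(P,\Xi_n)\le2J$. Taking $f=P$ and using (2.6), we also get
$$
\mathbb E\operatorname{tr}P=\mathbb E\|P\|_F^2\le6J+2+\log N.
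$$

*Step 3: a coupling of $N$ pairs.* For each $n$-element subset $\mathcal S\subset\{1,\dots,N\}$, form $\Xi^{\mathcal S}$ and $P^{\mathcal S}$ from the pairs in $\mathcal S$. Extend $P^{\mathcal S}$ by zero and set
$$
B=\frac Nn\operatorname{avg}_{\mathcal S}P^{\mathcal S}.
$$
This matrix is doubly stochastic. Let $\bar P_{jl}$ be the average of $P^{\mathcal S}_{jl}$ over subsets containing $j$ and $l$. Then
$$
B_{jj}=\bar P_{jj},\qquad B_{jl}=\frac{n-1}{N-1}\bar P_{jl}\le\frac nN\bar P_{jl}\quad(j\ne l).
$$
It follows that
$$
S(B,\Xi)\le\sum_{j,l}B_{jl}\log\frac{n\bar P_{jl}}{\Xi_{jl}}+\log\frac Nn\operatorname{tr}B
\le\frac Nn\operatorname{avg}_{\mathcal S}\Big[S(P^{\mathcal S},\Xi^{\mathcal S})+\log\frac Nn\operatorname{tr}P^{\mathcal S}\Big],
$$
where the second inequality uses convexity of $t\log t$ in each entry. Since $N/n<2$, we obtain $\mathbb ES(B,\Xi)\le16J+4+2\log N$.

Finally, $S(A)\le S(B,\Xi)+\sum_{j,l}B_{jl}\log(\Xi_{jl}/A_{jl})$. By (5.3), the last sum has mean $N\int\log(\xi/p)\,d\gamma$. ∎

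**Lemma 5.2.** Let $R$ be a Markov chain with bounded marginal densities and regular consecutive couplings $\gamma_1,\dots,\gamma_m$. Then
$$
-\log Z\le NH(R|\mathbf W)+N\mathbb E_{R^{\otimes N}}G(\hat y)+C\sum_{i=1}^m\big(J(\gamma_i)+\log N\big).
$$

*Proof.* Draw $N$ independent paths from $R$ and shuffle each cloud. The resulting law $\rho$ has density $\prod_{i,j}R_i(x_i^j)\prod_ie^{\ell(\Xi_i)}$. By Lemma 5.1,
$$
H(\rho)\le N\sum_iH(R_i)+\sum_iJ(\gamma_i).
$$
Add (5.1) for each $i$, and use $H(R|\mathbf W)=\sum_iH(R_i)+\sum_i\int\log(\xi_i/p)\,d\gamma_i$. ∎

To evaluate $J$, note that $\sum_{k\in\mathbb Z^d\setminus0}e^{-t|k|^2}\le Ct^{-d/2}$ for every $t>0$. Expanding the logarithm gives
$$
-\sum_{k\in\mathbb Z^d\setminus0}\log\big(1-e^{-t|k|^2}\big)\le C\sum_{r\ge1}\frac{(rt)^{-d/2}}r\le Ct^{-d/2}. \tag{5.4}
$$

**Theorem 5.3.** For all $m\ge1$ and $N\ge2$,
$$
\mathcal E(\pi)\le C\,\frac{m^{1+d/2}+m\log N}N.
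$$
In particular, all errors in Proposition 4.3 tend to zero at equilibrium when $N/m^{1+d/2}\to\infty$.

*Proof.* By Lemmas 5.2 and 3.3(ii), it suffices to prove $J(\gamma)\le Cm^{d/2}$ for each consecutive coupling $\gamma$ of $R^*$. Compare $\gamma$ with $\gamma'=p(x-y)\,dx\,dy$. The squared singular values of $\gamma'$ are $e^{-4\pi^2h|k|^2}$, $k\in\mathbb Z^d$, so $J(\gamma')\le Cm^{d/2}$ by (5.4).

The numbers $1-\lambda_k^2$ are the min-max values of the quotient
$$
\frac{\inf_g\int(f(x)-g(y))^2d\gamma}{\int f(x)^2d\gamma}.
$$
By (2.2), $e^{-4\beta}\le d\gamma/d\gamma'\le e^{4\beta}$. Listing the singular values $\lambda_k'$ of $\gamma'$ in decreasing order, we get
$$
1-\lambda_k^2\ge e^{-8\beta}(1-\lambda_k'^2),\qquad
\sum_k\lambda_k^2=\int\xi^2\,d\mu\,d\nu\le C\int p^2\le Cm^{d/2}.
$$
Considering separately $\lambda_k^2\le1/2$ and $\lambda_k^2>1/2$ gives
$$
-\log(1-\lambda_k^2)\le(2+16\beta)\lambda_k^2-\log(1-\lambda_k'^2).
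$$
Summing over $k\ge1$ completes the proof. ∎

## 6 Convergence of the Fully Discretized Dynamics

Away from equilibrium, we need bounds on $\Phi$ that hold for every configuration.

### 6.1 Uniform Bounds on the Permanent Gap

**Lemma 6.1.** We have $0\le\Phi\le D$, where $D=Cm^{1+d/2}(\log N)^{1+d/2}$.

*Proof.* We first show that
$$
\phi(A)\le r\big(1+\tfrac12\log N\big) \tag{6.1}
$$
if $A$ is a sum of $r$ positive rank-one matrices. By scaling invariance, assume that $A$ is doubly stochastic. Then $e^{\phi(A)}=N^N\operatorname{per}A/N!$. Normalizing the rank-one factors, we can write
$$
A_{jl}=\sum_{a=1}^r\frac{u_{ja}v_{la}}{w_a},\qquad
\sum_au_{ja}=\sum_av_{la}=1,\qquad\sum_ju_{ja}=\sum_lv_{la}=w_a.
$$
Let $q_u(\mathbf n)$ be the probability that $N$ independent labels with laws $(u_{ja})_a$ have counts $\mathbf n=(n_a)$, and define $q_v$ likewise. Expansion of the permanent gives
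$$
\operatorname{per}A=\sum_{\mathbf n}q_u(\mathbf n)q_v(\mathbf n)\prod_a\frac{n_a!}{w_a^{n_a}}.
$$
With $z_a=n_a/w_a$, the arithmetic-geometric mean inequality yields
$$
q_v(\mathbf n)\prod_az_a^{n_a}\le\prod_l\sum_av_{la}z_a\le1.
$$
Hence $\operatorname{per}A\le\max_{\mathbf n}\prod_an_a!/n_a^{n_a}\le e^{-N}(e\sqrt N)^r$. Since $N^N/N!\le e^N$, (6.1) follows.

Now approximate $p(x-y)$ by
$$
\tilde p(x,y)=q^{-d}\sum_{z\in(q^{-1}\mathbb Z/\mathbb Z)^d}p_{h/2}(x-z)\,p_{h/2}(z-y),
$$
which is a sum of $q^d$ positive rank-one kernels. The Euclidean Gaussian densities satisfy
$$
g_{h/2}(x-z)g_{h/2}(z-y)=g_h(x-y)\,g_{h/4}\big(z-\tfrac{x+y}2\big).
$$
Unfold the periodizations and apply Poisson summation to the last factor. This gives
$$
\Big|\frac{\tilde p(x,y)}{p(x-y)}-1\Big|\le\sum_{k\in\mathbb Z^d\setminus0}e^{-\pi^2hq^2|k|^2/2}.
$$
For $q=\lceil C\sqrt{m\log N}\rceil$, the ratio lies in $[e^{-1/N},e^{1/N}]$. Replacing $p$ by $\tilde p$ then changes each of $\ell(A_i)$ and $S(A_i)$ by at most $1$. Apply (6.1) with $r=q^d$ and sum over $i$. ∎

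**Lemma 6.2.** At every configuration,
$$
|\nabla U|^2\le CNm^3,\qquad\|\nabla^2U\|_{\rm op}\le Cm^2,\qquad|\nabla\Phi|^2\le Cm^2D.
$$

*Proof.* Put $\mathsf c=-\log p$. Let $\omega$ take values in $z+\mathbb Z^d$ with weights proportional to $e^{-|\omega|^2/(2h)}$. Then
$$
\nabla\mathsf c(z)=h^{-1}\mathbb E\omega,\qquad\nabla^2\mathsf c(z)=h^{-1}I_d-h^{-2}\operatorname{Cov}\omega.
$$
The moment $\mathbb E|\omega|^2$ increases with $h$, so it is bounded uniformly in $z$ and $h\le\tau$. Thus $|\nabla\mathsf c|\le Cm$ and $\|\nabla^2\mathsf c\|_{\rm op}\le Cm^2$.

Regard $S$ as a function of the cost matrix $-\log A$. It is smooth by the implicit function theorem, and its gradient is the Sinkhorn scaling $B$. If the cost moves in a direction $E$, then $\dot B_{jl}=-B_{jl}(E_{jl}-a_j-b_l)$ for some vectors $a,b$. The row and column sums of $\dot B$ vanish, so $(a_j+b_l)$ is the orthogonal projection of $E$ in $L^2(B)$ onto arrays of this form. The second derivative of $S$ therefore satisfies
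$$
0\ge\sum_{j,l}\dot B_{jl}E_{jl}=-\sum_{j,l}B_{jl}(E_{jl}-a_j-b_l)^2\ge-\sum_{j,l}B_{jl}E_{jl}^2.
$$

When two consecutive clouds move with velocities $(v_j)$ and $(v'_l)$, the first and second derivatives of the cost entries are bounded by $Cm|v_j-v'_l|$ and $Cm^2|v_j-v'_l|^2$. Since $B$ is doubly stochastic, the Hessian of $S(A_i)$ has norm at most $Cm^2$. Its gradient in any one particle has norm at most $Cm$. Each cloud occurs in at most two such terms. The corresponding derivatives of $NG$ are bounded by $C/m$, so the first two claims follow.

The function $\ell(A_i)$ is the logarithm of a sum of exponentials. Its Hessian is a covariance matrix minus an average of the Hessians of $\sum_j\mathsf c(x_{i-1}^j-x_i^{\sigma(j)})$. Hence $\nabla^2\Phi\succeq-\Lambda I$ with $\Lambda=Cm^2$. Taylor's formula gives
$$
D\ge\Phi\big(x+\Lambda^{-1}\nabla\Phi(x)\big)-\Phi(x)\ge\frac{|\nabla\Phi(x)|^2}{2\Lambda},
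$$
which proves the last claim. ∎

### 6.2 The Convergence of the Iterates

**Theorem 6.3.** Start (2.3) from independent uniform particles, and let $0<\eta\le m^{-2}$. For every $k\ge0$, the law $\rho_k$ of $X_k$ satisfies
$$
\mathcal E(\rho_k)\le C\Big(m^2e^{-c\eta k/m}+\eta m^6+\frac{m^{4+d/2}(\log N)^{1+d/2}}N\Big).
$$

**Remark 6.4.** For $\varepsilon\in(0,1)$, take $\eta=c\varepsilon/m^6$ and a suitable $N=\widetilde O(m^{4+d/2}/\varepsilon)$. By Proposition 4.3, a generated trajectory is within relative entropy $\varepsilon$ of $R^*$ for every $k\ge Cm^7\varepsilon^{-1}\log(2m/\varepsilon)$. ∎

*Proof.* Let $\rho=f\pi$ with $f$ symmetric, positive and $C^1$, and put $\tilde\rho=f\tilde\pi$. Relabellings are isometries, so Lemma 4.1 gives
$$
H(\rho|\pi)=H(\tilde\rho|\tilde\pi),\qquad I(\rho|\pi)=I(\tilde\rho|\tilde\pi).
$$
Moreover, $|\log(d\tilde\pi/d\Pi_N)|\le D$, and the gradient of this logarithm is $-\nabla\Phi$. Lemmas 3.3(iii) and 6.2 imply
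$$
H(\rho|\pi)\le Cm\big(I(\rho|\pi)+\|\nabla\Phi\|_\infty^2\big)+C+D\le Cm\,I(\rho|\pi)+Cm^3D. \tag{6.2}
$$

Following [19], interpolate one step by $Y_s=X_k-s\nabla U(X_k)+\sqrt{2s}\,\zeta_k$ for $0\le s\le\eta$. Its law $\nu_s$ has a smooth, positive, symmetric density, and
$$
\partial_s\nu_s=\Delta\nu_s+\operatorname{div}\big(\nu_s\,\mathbb E[\nabla U(X_k)\,|\,Y_s=\cdot\,]\big).
$$
Integration by parts and Young's inequality give
$$
\frac d{ds}H(\nu_s|\pi)\le-\tfrac12I(\nu_s|\pi)+\tfrac12\mathbb E|\nabla U(Y_s)-\nabla U(X_k)|^2.
$$
By Lemma 6.2, the last expectation is at most $Cm^4(\eta^2Nm^3+\eta Nm)\le C\eta Nm^5$. Insert (6.2) and apply Gronwall's inequality over successive steps:
$$
H(\rho_k|\pi)\le e^{-c\eta k/m}H(\rho_0|\pi)+Cm^3D+C\eta Nm^6.
$$
The oscillation of $\log p$ is at most $Cm$, so $H(\rho_0|\pi)\le\sup U-\inf U\le CNm^2$. The result now follows from (2.4) and Theorem 5.3. ∎

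## 7 Collapse below the Critical Number of Particles

Let $\mathcal M_{M,r}(\mu)$ denote the largest mass that $\mu$ gives to a union of at most $M$ closed balls of radius $r$.

**Theorem 7.1.** Let $\varrho=(N/m^{1+d/2})^{1/(d+2)}$. For every $\theta\in(0,1/2]$, with $M=C\theta^{-2d-3}$,
$$
\frac1{m+1}\sum_{i=0}^m\mathbb E_\pi\mathcal M_{M,\varrho}(\hat\mu_i)\ge1-\theta. \tag{7.1}
$$
Consequently, there is $c>0$ such that $N\le c\,m^{1+d/2}$ implies
$$
\frac1{m+1}\sum_{i=0}^m\mathbb E_\pi W_1(\hat\mu_i,R_i^*)\ge c. \tag{7.2}
$$

**Remark 7.2.** The collapse is caused by the Sinkhorn coupling of the clouds. For $N$ labelled paths, Lemma 3.3 gives
$$
H(\Pi_N|R^{*\otimes N})\le\mathcal H(\Pi_N)\le\mathcal H(R^{*\otimes N})\le8\beta,
$$
uniformly in $m$. ∎

*Proof.* It suffices to prove (7.1) with $1-C\theta$ on the right, and then rescale $\theta$. Put $K=N^{1/(d+2)}=\varrho\sqrt m$. If $\varrho>1$, boundedly many balls cover the torus. If $K^2<2\cdot3^d\theta^{-3}$, then $N\le M$. We may therefore assume
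$$
2\cdot3^d\theta^{-3}\le K^2\le m. \tag{7.3}
$$

*Step 1: the cost of one droplet.* Let $p^\circ\le p$ be the transition density, with variance parameter $h$, of Brownian motion killed on leaving $(0,\varrho)^d$. Its ground state is $\psi(x)=(2/\varrho)^{d/2}\prod_a\sin(\pi x_a/\varrho)$. Let $R$ be the stationary Doob transform, with marginal density $\psi^2$ and transition density
$$
e^{\pi^2dh/(2\varrho^2)}\,p^\circ(x,y)\,\psi(y)/\psi(x).
$$
Then $dR/d\mathbf W\le(2/\varrho)^de^{\pi^2d\tau/(2\varrho^2)}$, so $H(R|\mathbf W)\le C/\varrho^2$.

The sine expansion of $p^\circ$, together with $|\sin kt|\le k|\sin t|$, shows that the consecutive couplings are regular. Their squared singular values are
$$
e^{-\pi^2\tau(|k|^2-d)/K^2},\qquad k\in\{1,2,\dots\}^d.
$$
Since $|k|^2-d\ge|k-(1,\dots,1)|^2$, (5.4) gives $J\le CK^d$. We have $N\le N/\varrho^2=mK^d$ and $\log N\le CK^d$. Lemma 5.2 therefore yields $-\log Z\le CmK^d$.

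By Lemma 4.1,
$$
0\le H(\tilde\pi|\mathbf W^{\otimes N})=-\log Z-\mathbb E_\pi(NG+\Phi),
$$
so $\mathbb E_\pi\Phi\le CmK^d$. Combining these bounds with (2.6) and Lemma 4.2(ii), we obtain
$$
\sum_i\mathbb E_\pi\|B_i\|_F^2\le CmK^d,\qquad H(\pi^\sharp|\mathbf W^{\otimes N})\le CmK^d. \tag{7.4}
$$
For the rest of the proof, $x\sim\pi$, and $y^1,\dots,y^N$ are the paths of Lemma 4.2.

*Step 2: most particles occupy few cells.* Under $\mathbf W^{\otimes N}$, the exponential of $\sum_{i,j}\operatorname{dist}(y_{i-1}^j,y_i^j)^2/(4h)$ has mean at most $2^{dmN/2}$. By (2.1), (7.4) and Lemma 4.2(i),
$$
\mathbb E\sum_{i,j,l}(B_i)_{jl}\operatorname{dist}(x_{i-1}^j,x_i^l)^2\le CN.
$$
Put $a=(\theta m)^{-1/2}\le1$, and call a pair of particles *distant* if their distance exceeds $a$. The matrices $B_i$ give distant pairs an expected total mass of at most $C\theta mN$.

Partition $\mathbb T$ into congruent cubic cells with side in $[a,2a]$. The neighborhood of a cell consists of the at most $3^d$ cells touching it, including itself. For $i<m$, let $\mathcal D_i$ be the union of the cells whose neighborhood contains more than $\theta K^2$ particles of cloud $i+1$. It consists of at most $M_0=3^dK^d/\theta$ cells.

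Suppose that $x_i^j\notin\mathcal D_i$. Either row $j$ of $B_{i+1}$ gives mass more than $1/2$ to distant pairs, or it gives mass at least $1/2$ to at most $\theta K^2$ entries. In the second case its squared norm is at least $1/(4\theta K^2)$. By (7.4), the expected number of pairs $(i,j)$ with $x_i^j\notin\mathcal D_i$ is at most
$$
C\theta mN+4\theta K^2\cdot CmK^d\le C\theta mN.
$$
Equivalently, $\sum_{i<m}\mathbb P(y_i^N\notin\mathcal D_i)\le C\theta m$.

*Step 3: a small subsample locates these cells.* Let $n=\lceil M_0/\theta\rceil$. By (7.3), $n\le\theta N$. Let $\mathcal V_i$ be the union of the cells containing $y_i^1,\dots,y_i^n$.

Among the points $y_i^1,\dots,y_i^n,y_i^N$, at most $M_0$ can be alone in a cell of $\mathcal D_i$. Exchangeability given $x$ implies $\mathbb P(y_i^N\in\mathcal D_i\setminus\mathcal V_i)\le M_0/(n+1)\le\theta$. Hence
$$
\sum_{i<m}\mathbb P(y_i^N\notin\mathcal V_i)\le C\theta m,\qquad
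\operatorname{vol}(\mathcal V_i)\le n(2a)^d\le C\theta^{-2-d/2}\varrho^d. \tag{7.5}
$$
Let $Q$ be the conditional law of $y^N$ given the first $n$ paths. The chain rule, superadditivity of entropy and (7.4) give
$$
\mathbb EH(Q|\mathbf W)\le\frac{CmK^d}{N-n}\le\frac{Cm}{K^2}. \tag{7.6}
$$

*Step 4: the occupied cells are clustered.* Put $w=\lfloor\theta K^2\rfloor$ and $s=wh$. Then $1\le w\le\theta m$ and $s\asymp\theta\varrho^2$. For $i<m-w$, define
$$
\mathcal O_i=\{z:\ p_s*\mathbf 1_{\mathcal V_{i+w}}(z)\ge\theta\}.
$$
For a path $y$, let
$$
Y(y)=\#\{i<m-w:\ y_i\notin\mathcal O_i,\ y_{i+w}\in\mathcal V_{i+w}\}.
$$
Fix the first $n$ paths, and hence all these sets. Under $\mathbf W$, the event counted at index $i$ has conditional probability at most $\theta$ given $y_0,\dots,y_i$.

Split the indices into their $w$ residue classes modulo $w$. Each class has at most $m/w$ elements. By the Markov property, the exponential of the count in one class has mean at most $(1+2\theta)^{m/w}$. Convexity of the exponential then gives $\int e^{Y/w}d\mathbf W\le e^{2\theta m/w}$. By (2.1) and (7.6),
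$$
\mathbb EY(y^N)\le Cwm/K^2+2\theta m\le C\theta m.
$$
With (7.5), this shows that $\sum_{i<m-w}\mathbb P(y_i^N\notin\mathcal O_i)\le C\theta m$. The same bound holds for every path of index greater than $n$. Since $n\le\theta N$,
$$
\sum_{i<m-w}\mathbb E\,\hat\mu_i(\mathbb T\setminus\mathcal O_i)\le C\theta m. \tag{7.7}
$$

*Step 5: covering by balls.* Let $r=\sqrt{2ds/\theta}\le C\varrho$. By Chebyshev's inequality, $p_s$ has mass at most $\theta/2$ outside the ball of radius $r$. Also $p_s\le Cs^{-d/2}$. Thus, for each $z\in\mathcal O_i$, the ball of radius $r$ around $z$ meets $\mathcal V_{i+w}$ in volume at least $c\theta^{1+d/2}\varrho^d$.

By (7.5), a maximal disjoint family of such balls has at most $C\theta^{-d-3}$ members. The doubled balls cover $\mathcal O_i$, so $\mathcal O_i$ is covered by $M$ balls of radius $\varrho$. Only $w+1\le2\theta m$ clouds are missing from (7.7). This proves (7.1).

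Finally, take $\theta=1/2$ and choose $r_0>0$ with $e^{4\beta}M(4r_0)^d\le1/4$. Suppose that $\varrho\le r_0$. By (2.2), the $r_0$-neighborhood of any union of $M$ balls of radius $\varrho$ has $R_i^*$-mass at most $1/4$. Hence
$$
W_1(\hat\mu_i,R_i^*)\ge r_0\big(\mathcal M_{M,\varrho}(\hat\mu_i)-\tfrac14\big).
$$
Averaging and using (7.1) proves (7.2). ∎

## 8 Conclusion

The particle algorithm for minimum-entropy trajectory inference converges without annealing, uniformly in time, at a cost polynomial in the number of snapshots and the inverse accuracy. Its equilibrium passes from collapse to consistency at $N\asymp m^{1+d/2}$.

Our results are for the torus, equally spaced snapshots and exact Sinkhorn scalings. The constants depend exponentially on the penalty bound $\beta$, through the Holley–Stroock lemma and (2.2). The exponent $1+d/2$ is sharp at equilibrium, while our finite-time guarantee uses the larger exponent $4+d/2$. We do not know whether convergence takes polynomial time throughout the range between the two.

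## References

1. N. Anari, M. Charikar, K. Shiragur and A. Sidford. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. *COLT*, 2021.
2. D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
3. G. Carlier, L. Chizat and M. Laborde. Displacement smoothness of entropic optimal transport. *ESAIM: COCV*, 2024.
4. F. Chen, Z. Ren and S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.
5. L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022.
6. L. Chizat, M. Colombo and X. Fernández-Real. Convergence of drift-diffusion PDEs arising as Wasserstein gradient flows of convex functions. Preprint, 2025.
7. L. Chizat, S. Zhang, M. Heitz and G. Schiebinger. Trajectory inference via mean-field Langevin in path space. *NeurIPS*, 2022. arXiv:2205.07146.
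8. G. P. Egorychev. The solution of van der Waerden's problem for permanents. *Adv. Math.*, 1981.
9. D. I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Math. Notes*, 1981.
10. L. Gurvits. Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation. arXiv:1106.2844.
11. Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.
12. Z. Harchaoui, L. Liu and S. Pal. Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli*, 2024.
13. H. Lavenant, S. Zhang, Y.-H. Kim and G. Schiebinger. Toward a mathematical theory of trajectory inference. *Ann. Appl. Probab.*, 2024. arXiv:2102.09204.
14. N. Linial, A. Samorodnitsky and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 2000.
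15. A. Nitanda, D. Wu and T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.
16. V. Paslev and W. Huleihel. Testing dependency of unlabeled databases. *IEEE Trans. Inform. Theory*, 2024.
17. A. Schrijver. Counting 1-factors in regular bipartite graphs. *J. Combin. Theory Ser. B*, 1998.
18. T. Suzuki, D. Wu and A. Nitanda. Convergence of mean-field Langevin dynamics: time-space discretization, stochastic gradient, and variance reduction. *NeurIPS*, 2023.
19. S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.
20. R. Yao, Y.-H. Kim and G. Schiebinger. Quantitative stability of many-marginal Schrödinger bridge. arXiv:2604.15191.
21. R. Yao, A. Nitanda, X. Chen and Y. Yang. Learning density evolution from snapshot data. arXiv:2502.17738.
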